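# A Short Convergence Proof for Kuno's Method of Enclosing the Projection of a Convex Set in a Rectangle

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper gives a short proof of Kuno's theorem that, for a compact convex set with an interior point and any $\epsilon>0$, successive underestimation finds in finitely many steps a rectangle which encloses the planar projection of the set and has area within $\epsilon$ of the minimum. The printed procedure is corrected in two places: a call returns once its accuracy test is passed, and the best accepted point is kept. Without the first correction the theorem is false. Termination follows from one identity and the boundedness of the objective, with no continuity or limit argument. One further chain of inequalities gives $\epsilon$-optimality.

**Keywords** global minimization, successive underestimation method, minimum-area rectangle, potential function

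## 1 Introduction

In this paper, we consider the problem of enclosing the planar projection of a compact convex set $D\subset R^n$ with an interior point in a rectangle of least area. Freeman and Shapira [2] treated the planar case. Kuno [5] gave a parametric simplex method for polytopes and a successive underestimation method for general convex sets. His main result is that the latter terminates for every $\epsilon>0$ (Theorem 3.4 of [5]) with an $\epsilon$-optimal rectangle.

Kuno represents the numerator of the objective as the maximum of a family of quadratics and bounds their derivatives. He then argues twice by contradiction, the second time along a convergent subsequence. His method is a variant of that of Piyavskii [7] and Shubert [8], whose iteration count is studied in [1,4]. The simplest earlier termination argument known to us shows that trial points are separated and then counts them (see [1]). For Kuno's stopping test, that argument needs a continuity estimate for the objective. These general results also do not directly give $\epsilon$-optimality here, because the method underestimates one function while minimizing another.

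In Section 2, we prove both assertions for Kuno's method, with his constant, trial points and tests, after two corrections to one step of the procedure. The gap in the stopping test turns out to be exactly the increase of a bounded potential, so termination needs neither separation nor convergence of the trial points. In Section 3, we add for completeness a brief proof that the parametric method for polytopes is exact. Section 4 contains a counterexample to the uncorrected procedure and the sources of the ideas. No result of the cited papers is used in the proofs.

## 2 Rectangles Enclosing the Projection of a Convex Set

### 2.1 Formulation of the problem

Let $D\subset R^n$ be a compact convex set with an interior point, and let $K$ be its projection onto the first two coordinates. For $\xi\in R^2$ let

$$g(\xi)=\max\{\xi\cdot(x-x')\mid x,x'\in K\}. \tag{2.1}$$

This value is obtained by maximizing and minimizing a linear function over $D$. As in [5], these programs are assumed to be solved exactly. The function $g$ is a norm. We put

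$$a=g(1,0),\qquad b=g(0,1),\qquad L=(a+b)^2 .$$

For $\lambda\in[0,1]$ the vectors $\xi_1(\lambda)=(\lambda,1-\lambda)$ and $\xi_2(\lambda)=(\lambda-1,\lambda)$ are orthogonal. Their common squared length $q(\lambda)=\lambda^2+(1-\lambda)^2$ satisfies

$$q(\lambda)\ge 1/2,\qquad |q'(\lambda)|\le 2. \tag{2.2}$$

The smallest rectangle which contains $K$ and has sides parallel to these vectors has area

$$G(\lambda)=\frac{H(\lambda)}{q(\lambda)},\qquad\text{where}\quad H(\lambda)=g(\xi_1(\lambda))\,g(\xi_2(\lambda)). \tag{2.3}$$

(In [5], $H$ is denoted by $\tilde G$.) The two vectors turn through a right angle as $\lambda$ runs over $[0,1]$, so every orientation of the rectangle occurs. The problem is therefore to minimize $G$ over $[0,1]$.

### 2.2 Underestimating function of $H$

**Lemma 2.1** *For all $\lambda,\mu\in[0,1]$ we have $0\le H(\lambda)\le L$ and $|H(\lambda)-H(\mu)|\le L|\lambda-\mu|$.*

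*Proof* Let $u,v$ be the two factors of $H(\lambda)$, and $\bar u,\bar v$ those of $H(\mu)$. By the triangle inequality for $g$,

$$u\le a\lambda+b(1-\lambda),\qquad v\le a(1-\lambda)+b\lambda .$$

Hence $u+v\le a+b$, which gives the first assertion. Likewise $\bar u+\bar v\le a+b$. The triangle inequality also bounds both $|u-\bar u|$ and $|v-\bar v|$ by $(a+b)|\lambda-\mu|$. Therefore

$$2|uv-\bar u\bar v|=|(u-\bar u)(v+\bar v)+(v-\bar v)(u+\bar u)|\le 2(a+b)^2|\lambda-\mu|. \qquad\square$$

With an interval $[s,t]\subset[0,1]$ we associate the function

$$U(\lambda)=\max\{H(s)-L(\lambda-s),\ H(t)-L(t-\lambda)\} \tag{2.4}$$

and its minimum point $m$ over $[s,t]$. The graph of $U$ is V-shaped with slopes $\pm L$, and $U\le H$ on $[s,t]$ by Lemma 2.1. Thus

$$U(m)+L|\lambda-m|=U(\lambda)\le H(\lambda),\qquad\forall\lambda\in[s,t]. \tag{2.5}$$

### 2.3 Successive underestimation method and its convergence

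All calls of the following procedure share an incumbent $\lambda^*$ and its value $z$.

**Procedure B$(s,t)$**

1° Form the function $U$ of (2.4) and find its minimum point $m$ over $[s,t]$.

2° If $U(m)\ge q(m)z$, return.

3° Evaluate $H(m)$. If

$$H(m)-U(m)<q(m)\epsilon, \tag{2.6}$$

accept $m$ and return. To accept $m$ is to replace $(\lambda^*,z)$ by $(m,G(m))$ provided that $G(m)<z$.

4° Call B$(s,m)$ and B$(m,t)$. □

**Algorithm C**

*Step 1* Compute $L$, $H(0)$ and $H(1)$, and set $z=+\infty$.

*Step 2* Call B$(0,1)$.

*Step 3* Output the smallest enclosing rectangle with sides parallel to $\xi_1(\lambda^*)$ and $\xi_2(\lambda^*)$. □

This is Algorithm C of [5] with two corrections in 3°. First, the printed step lacks the word "return", although inequality (3.24) in Kuno's proof presupposes it. Second, the printed step updates $\lambda^*$ without checking $G(m)<z$, although the specification preceding his procedure requires that inequality.

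**Theorem 2.2** *Let $D$ be a compact convex set with an interior point and let $\epsilon>0$. Then Algorithm C, as stated above, terminates after finitely many calls, with recursion depth at most $6L/\epsilon$. Its output satisfies*

$$G(\lambda^*)<\min\{G(\lambda)\mid\lambda\in[0,1]\}+\epsilon .$$

*Proof* Give the call B$(s,t)$ the potential

$$\Phi(s,t)=H(s)+H(t)-L(t-s).$$

Since $0\le H\le L$, all potentials lie in $[-L,2L]$. Subtracting the two entries of (2.4), taken at $\lambda=m$, from $H(m)$ gives $\Phi(m,t)-\Phi(s,t)$ and $\Phi(s,m)-\Phi(s,t)$, respectively. Hence

$$\min\{\Phi(s,m),\Phi(m,t)\}-\Phi(s,t)=H(m)-U(m). \tag{2.7}$$

If the call reaches 4°, then (2.6) has failed, so the right-hand side is at least $\epsilon/2$. Each level of recursion thus raises the potential by at least $\epsilon/2$. The calls form a binary tree of depth at most $6L/\epsilon$, and the algorithm terminates.

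Now let $G$ attain its minimum $\gamma$ at $\bar\lambda$. Since $0\le 2\gamma\le 2G(0)=2ab\le L$, the function $\gamma q$ is $L$-Lipschitz by (2.2). The intervals at the leaves of the tree cover $[0,1]$. At a leaf whose interval contains $\bar\lambda$, (2.5) gives

$$U(m)\le H(\bar\lambda)-L|\bar\lambda-m|=\gamma q(\bar\lambda)-L|\bar\lambda-m|\le\gamma q(m). \tag{2.8}$$

If this call returns at 2°, then $z\le\gamma$. If it returns at 3°, it accepts a point with $G(m)<\gamma+\epsilon$. In either case $z<\gamma+\epsilon$ after the call. Since $z$ never increases and equals $G(\lambda^*)$ once it is finite, the theorem follows. □

## 3 Rectangles Enclosing the Projection of a Polytope

Suppose that $D$ is also a polytope. Algorithm A of [5] uses the parametric simplex method to maximize and minimize $\xi_1(\lambda)\cdot x$ and $\xi_2(\lambda)\cdot x$ over $(x,y)\in D$, and compares the values of $G$ at the breakpoints. Its exactness, with the endpoints of $[0,1]$ included among the candidates, is the following statement.

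**Theorem 3.1** *Let $D$ be a polytope with an interior point. Let $0=\lambda_0<\cdots<\lambda_N=1$ be such that, on each $[\lambda_i,\lambda_{i+1}]$, each of the four linear programs has an optimal solution independent of $\lambda$. Then some $\lambda_i$ minimizes $G$ over $[0,1]$.*

*Proof* On one such interval $H(\lambda)=(p\cdot\xi_1(\lambda))(r\cdot\xi_2(\lambda))$ for fixed $p,r\in R^2$. Both factors are positive because $K$ has an interior point. In terms of the polar angle $\theta$ of $\xi_1(\lambda)$, which is strictly monotone in $\lambda$, we have

$$G=\|p\|\,\|r\|\cos(\theta-\alpha)\cos(\theta-\beta),$$

where $\alpha,\beta$ are constants and both cosines are positive. So $\log G$ is concave in $\theta$ and takes its least value at an endpoint. □

This is a form of the theorem of Freeman and Shapira [2], of which a calculus proof is given in [6], and we claim no novelty for it. The average running time stated in [5] is quoted there from the probabilistic analysis of the simplex method. We do not reprove that analysis.

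## 4 Remarks

The return in 3° is necessary. Let $D$ be a ball of diameter one. Then $g(\xi)=\|\xi\|$, $H=q$, $G\equiv1$ and $L=4$, so $z$ is always $1$ or $+\infty$. For $s<t$ we have $|q(s)-q(t)|<4(t-s)$, so the two lines in (2.4) cross at a point $m$ with $s<m<t$. By (2.2),

$$U(m)=q(s)-4(m-s)<q(m)\le q(m)z .$$

No call returns at 2°, and the procedure as printed in [5] never stops. The example also shows that the slopes of $G$ and $H$ need not have the same sign, contrary to the opening of Section 3.2 of [5]. Inequality (2.8) is what justifies working with $H$ in place of $G$.

The second correction matters only for the choice of the output. Suppose that $z$ is overwritten at every acceptance, as in [5], or is passed to subcalls by value. The termination proof is unchanged, since it does not mention $z$. A finite $z$ is still the value of $G$ at an accepted point, so by (2.8) the best accepted point is still $\epsilon$-optimal.

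The quantity $\Phi/2$ is the classical lower bound on an interval in the Piyavskii–Shubert method [7,8] (see also Lemma 1 of [3]), and (2.7) is a form of its familiar update rule. We have not seen that rule used as the entire termination proof. With a different bound on the depth, the argument applies to any bounded function $H$, any constant $L>0$ and any choice of $m\in[s,t]$. In particular, termination survives bounded errors of any size in the convex programs, provided that computed values of $H$ are stored and reused. Lipschitz continuity is needed only for optimality.

The bound on the depth gives a poor bound on the number of calls. The classical separation argument (compare [1] and Lemma 2 of [3]) improves it, although Theorem 2.2 does not depend on this. When a call reaches 4°, Lemma 2.1 gives

$$\epsilon/2\le H(m)-U(m)\le 2L\min\{m-s,\ t-m\}.$$

Every interval other than the first therefore has length at least $\epsilon/(4L)$. The intervals at the leaves have disjoint interiors, so there are at most $\max\{1,\ 8L/\epsilon-1\}$ calls in all.

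## References

[1] Bouttier, C., T. Cesari, M. Ducoffe and S. Gerchinovitz, "Regret analysis of the Piyavskii–Shubert algorithm for global Lipschitz optimization," arXiv:2002.02390 (2020).

[2] Freeman, H. and R. Shapira, "Determining the minimum-area encasing rectangle for an arbitrary closed curve," *Communications of the ACM 18* (1975), 409–413.

[3] Gokcesu, K. and H. Gokcesu, "Cumulative regret analysis of the Piyavskii–Shubert algorithm and its variants for global optimization," arXiv:2108.10859 (2021).

[4] Hansen, P., B. Jaumard and S.-H. Lu, "On the number of iterations of Piyavskii's global optimization algorithm," *Mathematics of Operations Research 16* (1991), 334–350.

[5] Kuno, T., "Globally determining a minimum-area rectangle enclosing the projection of a higher-dimensional set," Report ISE-TR-91-95, Institute of Information Sciences and Electronics, University of Tsukuba (1991).

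[6] Lin, Y.-T. and J.-S. Liu, "Revisit of minimum-area enclosing rectangle of a convex polygon," Institute of Information Science, Academia Sinica, https://www.iis.sinica.edu.tw/papers/liu/21474-F.pdf.

[7] Piyavskii, S.A., "An algorithm for finding the absolute extremum of a function," *USSR Computational Mathematics and Mathematical Physics 12*, no. 4 (1972), 57–67.

[8] Shubert, B.O., "A sequential method seeking the global maximum of a function," *SIAM Journal on Numerical Analysis 9* (1972), 379–388.
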